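\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\M{\mathcal{M}}
\def\T{\mathcal{T}}
\def\W{\mathcal{W}}
\def\K{\mathcal{K}}
\def\A{\mathcal{A}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\diag}{diag}

\title{Unlabeled Principal Component Analysis\\ from the Fewest Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generic $m\times n$ matrix of rank $r<\min\{m,n\}$ is known to be determined, up to row and column permutations and transposition, by the unordered list of all its $mn$ entries. We show that for $r\ge2$ a suitable set of $\max\{r(m+n-r)+1,\,(r+1)\max\{m,n\}\}$ entries is enough, with nothing revealed about their positions, and that no smaller set is. The result follows from a criterion for observation patterns: among those that pass the stress test of ordinary matrix completion, a counting condition singles out exactly the ones for which the positions can be discarded. The criterion also gives uniqueness in unlabeled matrix completion, where the existing general guarantee is finiteness. For fixed rank and entries revealed in random order, we prove that with high probability recovery becomes possible at the very step at which every row and column has contributed $r+1$ values.
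\end{abstract}

\section{Introduction}

Low rank can make up for entries that are missing from a data matrix, and it can make up for entries that have been shuffled. The second fact is the main theorem of \citet{YPT} on \emph{Unlabeled Principal Component Analysis} (UPCA): if each column of a generic $m\times n$ matrix $X^*$ of rank $r<\min\{m,n\}$ is permuted, then the rank rises unless all the permutations coincide. \citet{Tsa24} strengthened this by allowing any permutation of the $mn$ entries.

Both theorems use every entry, although $X^*$ has only $r(m+n-r)$ degrees of freedom. In this paper the data are a bare list of some of the entries. We are not told which row or column a value comes from, nor which positions were sampled. We ask when such a list determines $X^*$, and we find that the loss of the positions costs very little.

\subsection{Related Work}

\subsubsection{Matrix Recovery from Permutations}
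The closest results are the two just mentioned. The preprint version of \citet{Tsa24} also considers permutations within a known ladder-shaped region. For more general patterns, \citet{YPT} introduced \emph{Unlabeled Matrix Completion} (UMC), in which the pattern is known and the observed values are shuffled within each column. Under a combinatorial hypothesis they proved that there are finitely many solutions, without settling uniqueness.

\subsubsection{Matrix Completion with Known Positions}
Stress matrices certify uniqueness in distance geometry \citep{Con05,GHT}, and were brought to matrix completion by \citet{SC10} and \citet{KTT}. Combinatorial conditions for finite or unique completion appear in \citet{JJT}, \citet{PBN} and \citet{Tsa23}. \citet{GJJV} proved that completion is unique if it remains finite after the deletion of any one row or column. For random samples, \citet{LNPR} found the hitting time for rigidity of graphs, and \citet{HT24} adapted their method to tensor completion. All these works take the positions as given.

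\subsubsection{Unlabeled Distance Geometry}
\citet{GTT} proved that a generic globally rigid framework in dimension at least two is determined by its number of points and its unordered edge lengths. In their Section 7.3 they observed that the analogous statement fails for uniquely completable matrices, and asked how the two unlabeled problems are related. We borrow the first and last steps of their argument: one generic coincidence of data forces two varieties to be equal, and a theorem of Whitney recovers a graph from its cycles. The step in between is new. We read the cycles off the coordinate rescalings that preserve the variety.

\subsection{Contributions}
\begin{enumerate}
\item We give a counting condition that is necessary for recovery without positions, and is sufficient for every pattern that passes the stress test (Theorem \ref{thm:main}). Several explicit families of patterns qualify (Theorem \ref{thm:families}). This extends the UPCA theorems of \citet{YPT} and \citet{Tsa24} to incomplete data, and gives uniqueness for UMC.
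\item We determine the least number of entries that allows recovery, for all matrix sizes and all ranks $r\ge2$ (Theorem \ref{thm:min}).
\item We determine the exact step at which a random sample becomes sufficient (Theorem \ref{thm:random}).
\end{enumerate}
These are identifiability results for exact data. We do not address noise or efficient algorithms.

\section{Theoretical Foundations}

\subsection{Problem Formulation}

Unless stated otherwise, $2\le r<\min\{m,n\}$; rank one is discussed in Remark \ref{rem:one}. Let $\M_r$ be the irreducible variety of real $m\times n$ matrices of rank at most $r$, and let $d=r(m+n-r)$ be its dimension. A property holds for a \emph{generic} matrix if it holds on a non-empty Zariski-open subset.

A \emph{pattern} is a set $\Omega\subset[m]\times[n]$. We put $\omega_j=\{i:(i,j)\in\Omega\}$ and $\omega(J)=\bigcup_{j\in J}\omega_j$. The map $p_\Omega$ sets the entries outside $\Omega$ to zero. A \emph{line} of a matrix is a row or a column, and $G_\Omega$ is the bipartite graph whose vertices are the $m+n$ lines and whose edge set is $\Omega$. We write $X\sim X^*$ if $X$ arises from $X^*$ by permuting rows, permuting columns and, when $m=n$, possibly transposing. No list of values can distinguish such matrices.

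\begin{definition}
The pattern $\Omega$ is \emph{recoverable} if the following holds for generic $X^*\in\M_r$. Whenever a matrix $X\in\M_r$ and an injection $\sigma:\Omega\to[m]\times[n]$ satisfy
\begin{equation}\label{eq:fit}
X_{\sigma(e)}=X^*_e\qquad\text{for all }e\in\Omega,
\end{equation}
we have $X\sim X^*$.
\end{definition}

The competitor $X$ need not be generic, and it may hold the observed values anywhere. Enlarging or transposing a pattern preserves recoverability.

In UPCA and UMC the map $\sigma$ keeps each value in its column. A generic matrix has distinct entries, so in that case the conclusion $X\sim X^*$ sharpens to $X=\Pi X^*$ for a permutation matrix $\Pi$. Thus UMC has a unique solution, up to the order of the rows, on every recoverable pattern.

\subsection{Elements of Matrix Completion}

Write a matrix of rank $r$ as $X=BC^\top$, where $B$ is $m\times r$ and $C$ is $n\times r$. The tangent vectors to $\M_r$ at $X$ are the matrices $PC^\top+BQ^\top$. We call $\Omega$ \emph{finitely completable} if, for generic $X$, no non-zero tangent vector vanishes on $\Omega$. Equivalently, the generic fiber of $p_\Omega$ on $\M_r$ is finite. We also use this notion when the rank equals $\min\{m,n\}$, where it means that nothing is missing.

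A \emph{stress} of $X$ is an $m\times n$ matrix $W$, supported on $\Omega$, with $B^\top W=0$ and $WC=0$.

\begin{definition}
The pattern $\Omega$ satisfies the \emph{stress condition} if $\#\omega_j\ge r$ for all $j$ and, for generic $X$, every vector $u$ with $u^\top W=0$ for all stresses $W$ lies in the column space $\col(X)$.
\end{definition}

This holds, for instance, if a generic $X$ has a stress of rank $m-r$ and all $\#\omega_j\ge r$. It guarantees unique completion when the positions are known (Lemma \ref{lem:unique}).

\subsection{Recovery without Positions is a Well-Posed Problem}

The stress condition alone is not enough for us. Take two fully observed blocks, each with more than $r$ rows and columns, which share exactly $r$ rows and no column. The stress condition holds, but the values do not reveal which rows are the shared ones. The next definition excludes all loose assemblies of this kind.

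\begin{definition}
The pattern $\Omega$ satisfies the \emph{overlap condition} if every partition of $[n]$ into $k\ge2$ non-empty sets $J_1,\dots,J_k$ has
\begin{equation}\label{eq:overlap}
\sum_{\nu=1}^k\big(\#\omega(J_\nu)-r\big)>m-r .
\end{equation}
\end{definition}

Separating one column from the others shows that this forces $\#\omega_j\ge r+1$ for all $j$. Our main result is the following.

\begin{theorem}\label{thm:main}
Every recoverable pattern is finitely completable and satisfies the overlap condition. A pattern that satisfies the stress condition is recoverable if and only if it satisfies the overlap condition.
\end{theorem}

We do not characterize recoverability when both $\Omega$ and its transpose fail the stress condition.

To compare with the UMC theorem of \citet{YPT}, say that a set $J$ of columns \emph{supports an SLMF} (the support of a linkage matching field, \citealp{SZ}) if there are $(r+1)$-sets $\varphi_1,\dots,\varphi_{m-r}$, each contained in some $\omega_j$ with $j\in J$, such that
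\begin{equation}\label{eq:hall}
\#\bigcup_{\ell\in T}\varphi_\ell\ge\#T+r\qquad\text{for every non-empty set $T$ of indices.}
\end{equation}

\begin{theorem}\label{thm:families}
The pattern $\Omega$ is recoverable in each of the following cases.
\begin{enumerate}
\item[(a)] Deleting any one line leaves a finitely completable pattern of the smaller matrix.
\item[(b)] $\Omega$ is finitely completable in rank $r+1$.
\item[(c)] Fewer than $\min\{m,n\}-r$ positions are missing from $\Omega$.
\item[(d)] The overlap condition holds, and $[n]$ splits into $r+1$ sets that each support an SLMF.
\end{enumerate}
\end{theorem}

The hypothesis of (a) is the one under which \citet{GJJV} obtain uniqueness with known positions. Their Theorem 1.3 says that $\Omega$ is finitely completable if $G_\Omega$ is $k_r$-connected, for some $k_r=O(r^3)$. By (a), every $(k_r+1)$-connected pattern is therefore recoverable.

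Part (c) says that a matrix $X\not\sim X^*$ of rank at most $r$ must omit at least $\min\{m,n\}-r$ of the values in $X^*$. The theorem of \citet{Tsa24} says that it must omit at least one. Our bound is attained: one can vary a shortest line within the span of the parallel lines so that it carries $r$ of its old values in a new order.

In (d), the finiteness theorem of \citet{YPT} uses $r$ such sets. One more set, together with a condition that is necessary anyway, gives uniqueness.

\subsection{The Least Number of Entries}

\begin{theorem}\label{thm:min}
Let $2\le r<m\le n$. The smallest cardinality of a recoverable pattern is
$$\max\big\{\,r(m+n-r)+1,\ (r+1)n\,\big\}.$$
\end{theorem}

For $n\le r(m-r)+1$, which includes all square matrices, this is $d+1$. Even with known positions one needs $d$ entries, so one additional value replaces all the positions.

\subsection{Random Observations}

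Reveal the positions one at a time in uniformly random order, and let $\Omega_N$ consist of the first $N$.

\begin{theorem}\label{thm:random}
Fix $r\ge2$, and let $m\to\infty$ with $n\ge m$ arbitrary. With probability tending to one, the first $N$ for which $\Omega_N$ is recoverable equals the first $N$ for which $\Omega_N$ has at least $r+1$ positions in every line.
\end{theorem}

For $m=n$, the classical minimum-degree threshold places this step at $n\log n+rn\log\log n$, up to fluctuations of order $n$.

\section{Proofs}

We work over $\CC$, except when we construct real competitors. Real pairs $(B,C)$ are Zariski dense among complex ones. Hence every non-empty open subset of the variety $\M_\CC$ of complex matrices of rank at most $r$ meets $\M_r$ in a non-empty open set, and generic statements pass from $\CC$ to $\RR$. Orthogonality always refers to the standard bilinear form.

We write $b_i^\top$ for the rows and $B_k$ for the columns of $B$, and likewise for $C,P,Q$. Let $\CC^\Omega$ be the space of matrices supported on $\Omega$, and let $V_\Omega$ be the closure of $p_\Omega(\M_\CC)$. For matrices $B,C$ with $m$ and $n$ rows and any numbers of columns, put
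$$\T(B,C)=\{p_\Omega(PC^\top+BQ^\top):P,Q\},\qquad
\W(B,C)=\{W\in\CC^\Omega: B^\top W=0,\ WC=0\}.$$
These are orthogonal complements in $\CC^\Omega$. If $B$ and $C$ both have $r$ independent columns, then
\begin{equation}\label{eq:trivial}
PC^\top+BQ^\top=0\iff (P,Q)=(BH,-CH^\top)\text{ for some }H\in\CC^{r\times r}.
\end{equation}

Call a matrix with $r$ columns \emph{uniform} if any $r$ of its rows are independent. Generic matrices are uniform. For uniform $B$ and $I\subset[m]$ with $\#I\ge r$, let
$$D(I)=\{z\in\CC^m: B^\top z=0,\ z_i=0\text{ for }i\notin I\}.$$
This space has dimension $\#I-r$. It is spanned by the one-dimensional spaces $D(\varphi)$ with $\varphi\subset I$ and $\#\varphi=r+1$. Counting dimensions gives
\begin{equation}\label{eq:merge}
D(I)+D(I')=D(I\cup I')\qquad\text{if }\#(I\cap I')\ge r .
\end{equation}
Whenever column sets $J_\nu$ are given, we abbreviate $I_\nu=\omega(J_\nu)$.

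\subsection{Proof of Theorem \ref{thm:main}: Necessity}

\begin{lemma}\label{lem:finite}
Let $r\le\min\{m,n\}$ and let $\Omega$ be finitely completable. Then $G_\Omega$ is connected, its degrees are at least $r$, and $\sum_jD(\omega_j)=D([m])$ for generic $B$. Consequently every partition of $[n]$ has $\sum_\nu(\#I_\nu-r)\ge m-r$, and equality implies $D([m])=\bigoplus_\nu D(I_\nu)$.
\end{lemma}
\begin{proof}
Let $X=BC^\top$ be generic. If $G_\Omega$ is disconnected, put $\alpha_i=1$ and $\beta_j=-1$ on the lines of one component, and $0$ on the other lines. Then $((\alpha_i+\beta_j)X_{ij})$ is a non-zero tangent vector that vanishes on $\Omega$. If $\#\omega_j<r$, some $Bq\neq0$ vanishes on $\omega_j$, and $Bqe_j^\top$ is such a tangent vector. Rows are symmetric.

Let $u$ be orthogonal to every $D(\omega_j)$. Then $u$ agrees on $\omega_j$ with some $Bq_j$. The matrix with columns $C_{j1}(u-Bq_j)$ is tangent and vanishes on $\Omega$, so it is zero. Thus $u\in\col(B)$, which proves $\sum_jD(\omega_j)=D([m])$. The last assertion follows because $D(\omega_j)\subset D(I_\nu)$ for $j\in J_\nu$.
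\end{proof}

Suppose $\Omega$ is not finitely completable. By the constant rank theorem, a generic real $X^*$ agrees on $\Omega$ with infinitely many matrices in $\M_r$. So $\Omega$ is not recoverable.

Now suppose that $\Omega$ is finitely completable and that some partition violates \eqref{eq:overlap}. By Lemma \ref{lem:finite}, $\sum_\nu(\#I_\nu-r)=m-r$ and $D([m])=\bigoplus_\nu D(I_\nu)$. Consider the rational map of Grassmannians given by coordinate projections,
$$\Phi:\Gr(r,\CC^m)\dashrightarrow\prod_\nu\Gr(r,\CC^{I_\nu}),\qquad S\mapsto(S|_{I_\nu})_\nu .$$
For $S=\col(B)$, the orthogonal complement of $S|_{I_\nu}$ in $\CC^{I_\nu}$ is $D(I_\nu)$. Hence $(S_\nu)_\nu\mapsto\{u:u|_{I_\nu}\in S_\nu\text{ for all }\nu\}$ is a rational left inverse of $\Phi$. Source and target are irreducible of dimension $r(m-r)$. So $\Phi$ is birational, and both $\Phi$ and its inverse are defined over $\RR$.

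Since $G_\Omega$ is connected, there are $(i,j),(i,j')\in\Omega$ with $j\in J_1$ and $j'\notin J_1$. Choose $i'\in I_1\setminus\{i\}$, and let $\theta$ exchange the coordinates $i$ and $i'$ in the first factor only. For generic real $X^*$, the real subspace $S'=\Phi^{-1}\theta\Phi(\col(X^*))$ is defined and has $\Phi(S')=\theta\Phi(\col(X^*))$. We can therefore choose a real matrix $X$ with columns in $S'$ that agrees with $X^*$ on $I_\nu\times J_\nu$ for $\nu>1$, and agrees on $I_1\times J_1$ with $X^*$ after rows $i,i'$ are exchanged.

This $X\in\M_r$ satisfies \eqref{eq:fit} for a suitable $\sigma$. The values $X^*_{ij}$ and $X^*_{ij'}$ share a line in $X^*$, but occupy the positions $(i',j)$ and $(i,j')$ in $X$. The entries of $X^*$ are distinct, so $X\not\sim X^*$. \qed

\subsection{Proof of Theorem \ref{thm:main}: Sufficiency}

Assume the stress and overlap conditions. We will show that the only one-parameter groups of coordinate rescalings preserving $V_\Omega$ come from scaling rows and columns. We begin with the standard stress argument of \citet{Con05}.

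\begin{lemma}\label{lem:unique}
For generic $X^*$, the only $X\in\M_\CC$ with $p_\Omega(X)=p_\Omega(X^*)$ is $X^*$. In particular, $\Omega$ is finitely completable and $\dim V_\Omega=d$.
\end{lemma}
\begin{proof}
Write $X^*=BC^\top$ and $X=B'C'^\top$. By generic smoothness, the tangent space of $V_\Omega$ at $p_\Omega(X^*)$ is $\T(B,C)$. It contains $\T(B',C')$, the image of the differential of the parametrization at $(B',C')$. So every stress $W$ of $X^*$ has $B'^\top W=0$, and the stress condition gives $\col(X)\subset\col(B)$. Each column of $X-X^*$ then lies in $\col(B)$ and has at least $r$ zeros. It vanishes because $B$ is uniform.
\end{proof}

The next lemma is known in other forms \citep{Whi89,SZ,PBN}. We include a short proof.

\begin{lemma}\label{lem:blocks}
For generic $B$, every non-empty $J\subset[n]$ has a partition into sets $J_\nu$ such that $\sum_{j\in J}D(\omega_j)=\bigoplus_\nu D(I_\nu)$.
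\end{lemma}
\begin{proof}
We first show that if $(r+1)$-sets $\varphi_1,\dots,\varphi_k$ satisfy \eqref{eq:hall}, then the $D(\varphi_\ell)$ are independent. Note that $k\le m-r$. Let $F$ be an $m\times(m-r)$ matrix whose $\ell$th column is supported on $\varphi_\ell$ for $\ell\le k$, and which is otherwise generic. After any $r$ rows are deleted, the support of $F$ has a perfect matching, by \eqref{eq:hall} and Hall's theorem. So all maximal minors of $F$ are non-zero, and a basis $B$ of $\ker F^\top$ is uniform. For this $B$ the $D(\varphi_\ell)$ are spanned by independent columns of $F$. Independence is an open condition on uniform matrices, so it holds generically.

Next take a minimal dependent family $D(\varphi_1),\dots,D(\varphi_k)$, and put $I=\bigcup_\ell\varphi_\ell$. Some subfamily violates the inequality in \eqref{eq:hall}. That subfamily is dependent for dimension reasons, so it is the whole family. Thus $\#I-r\le k-1$, and the family, whose span has dimension $k-1$, spans $D(I)$.

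Now consider partitions of $J$ such that $\sum_{j\in J_\nu}D(\omega_j)=D(I_\nu)$ for all $\nu$. The partition into singletons is one. Take one with the fewest parts, and decompose each $D(I_\nu)$ as a direct sum of spaces $D(\varphi)$. If the sum of the $D(I_\nu)$ is not direct, these summands contain a minimal dependent family, which involves at least two parts. It spans $D(I)$, where $I$ is the union of its supports, and $\#(I\cap I_\nu)>r$ for each part involved. By \eqref{eq:merge}, the sum of the $D(I_\nu)$ over these parts is $D(\bigcup I_\nu)$. So these parts can be merged, a contradiction.
\end{proof}

Write $\one$ for an all-ones vector.

\begin{lemma}\label{lem:right}
For generic $B\in\CC^{m\times r}$, if $Wy=0$ for all $W\in\W(B,\one)$, then $y$ is a multiple of $\one$.
\end{lemma}
\begin{proof}
The elements of $\W(B,\one)$ are the matrices with columns $z_j\in D(\omega_j)$ and $\sum_jz_j=0$. So the hypothesis says that $\sum_jz_j\mapsto\sum_jy_jz_j$ is a well-defined endomorphism of $\sum_jD(\omega_j)$. It acts on $D(\omega_j)$ as the scalar $y_j$. Hence the spaces $\sum_{j:\,y_j=\lambda}D(\omega_j)$ lie in distinct eigenspaces, and their sum is direct. Apply Lemma \ref{lem:blocks} to each level set of $y$. We get a partition of $[n]$ for which the sum of the $D(I_\nu)$ is direct, so that $\sum_\nu(\#I_\nu-r)\le m-r$. By the overlap condition it has one part. Thus $y$ is constant.
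\end{proof}

The following is the central step. Let $\circ$ be the entrywise product, and put
$$\K=\{h\in\CC^\Omega:\ \text{there are }\alpha,\beta\text{ with }h_{ij}=\alpha_i+\beta_j\text{ for all }(i,j)\in\Omega\}.$$

\begin{lemma}\label{lem:scaling}
Let $h\in\CC^\Omega$. If the maps $(x_e)\mapsto(\exp(th_e)x_e)$, $t\in\CC$, preserve $V_\Omega$, then $h\in\K$.
\end{lemma}
\begin{proof}
\emph{Step 1: normalization.} Differentiating at $t=0$ gives $h\circ(BC^\top)\in\T(B,C)$ for all $(B,C)$ in a dense open set. Fix such a pair. For generic $H\in\CC^{r\times r}$ the pair $(BH,C)$ lies in the same set, and $\T(BH,C)=\T(B,C)$. So $h\circ(BHC^\top)\in\T(B,C)$ for generic $H$, and by linearity for all $H$. In particular,
$$h\circ(B_1C_1^\top)\in\T(B,C).$$
Multiply on the left by $\Delta=\diag(B_1)^{-1}$ and on the right by $\Delta'=\diag(C_1)^{-1}$. This gives $h\in\T(\Delta B,\Delta'C)$.

Let $\A$ be the affine space of pairs whose first columns both equal $\one$. The map $(B,C)\mapsto(\Delta B,\Delta'C)$ is dominant onto $\A$. Moreover,
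$$\W(\Delta B,\Delta'C)=\Delta^{-1}\W(B,C)\Delta'^{-1},\qquad \W(\Delta B,\one)=\Delta^{-1}\W(B,\one).$$
So for generic $(B,C)\in\A$ three things hold: $h\in\T(B,C)$, the common left kernel of $\W(B,C)$ is $\col(B)$, and $B$ satisfies the conclusion of Lemma \ref{lem:right}.

\emph{Step 2: varying $C$.} The linear system
$$h=p_\Omega(PC^\top+BQ^\top)$$
is solvable at a generic point of $\A$. By Cramer's rule it has a solution $P,Q$ that is rational on $\A$. Apply $\partial=\partial/\partial C_{jk}$ with $k\ge2$. Since $h$ is constant,
$$p_\Omega(P_ke_j^\top)=-p_\Omega\big((\partial P)C^\top+B(\partial Q)^\top\big)\in\T(B,C).$$
Pairing with $W\in\W(B,C)$ gives $P_k^\top We_j=0$. This holds for all $j$ and $W$, so $P_k\in\col(B)$ for $k\ge2$. The terms $P_kC_k^\top$ with $k\ge2$ can thus be absorbed into $BQ^\top$. We conclude that $h\in\T(B,\one)$ for generic $B$ with $B_1=\one$.

\emph{Step 3: varying $B$.} Choose a new solution $v,Q$, rational in $B$, of
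$$h=p_\Omega(v\one^\top+BQ^\top).$$
Applying $\partial/\partial B_{ik}$ with $k\ge2$ gives $p_\Omega(e_iQ_k^\top)\in\T(B,\one)$ for all $i$. Hence $WQ_k=0$ for all $W\in\W(B,\one)$, and Lemma \ref{lem:right} gives $Q_k=\lambda_k\one$. Evaluating at one generic $B$,
$$h=p_\Omega\Big(\big(v+\textstyle\sum_{k\ge2}\lambda_kB_k\big)\one^\top+\one Q_1^\top\Big),$$
which lies in $\K$.
\end{proof}

\begin{lemma}\label{lem:three}
The graph $G_\Omega$ is $3$-connected.
\end{lemma}
\begin{proof}
All degrees are at least $r\ge2$, by Lemmas \ref{lem:unique} and \ref{lem:finite}. Suppose that removing a set $Z$ of at most two vertices leaves a disconnected graph.

If $Z$ consists of two rows, every component contains a column. Let $J_1$ be the columns of one component and $J_2$ the rest. Then $I_1\cap I_2\subset Z$, so the left side of \eqref{eq:overlap} is at most $m+2-2r\le m-r$, a contradiction.

Otherwise $Z$ contains at most one row, and every component contains a row. Let $R$ be the rows of one component, let $i\in R$, and let $i'$ be a row of another component. Choose a set $A$ of $r-1$ rows that avoids $i,i'$ and contains the row of $Z$, if there is one. For generic $(B,C)$ there is $u\in\col(B)$ whose zero set is exactly $A$. Let $u'$ equal $u$ on $R$ and zero elsewhere.

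For a column $j\notin Z$, the restriction of $u'$ to $\omega_j$ is either zero or equal to that of $u$. So for every stress $W$, the vector $u'^\top W$ is supported on the columns in $Z$, of which there are at most $2\le r$. Since $u'^\top WC=0$ and $C$ is uniform, $u'^\top W=0$. The stress condition gives $u'\in\col(B)$. But $u'$ vanishes on the $r$ rows $A\cup\{i'\}$ and not at $i$, contradicting the uniformity of $B$.
\end{proof}

We use the following theorem of \citet{Whi33}. \emph{Let $G$ and $G'$ be simple graphs, with $G$ $3$-connected and $G'$ free of isolated vertices. An edge bijection under which the cycles of $G$ correspond exactly to the cycles of $G'$ is induced by a graph isomorphism.}

For an injection $\sigma:\Omega\to[m]\times[n]$, let $V_\sigma\subset\CC^\Omega$ be the closure of $\{(X_{\sigma(e)})_{e\in\Omega}:X\in\M_\CC\}$. It is irreducible of dimension at most $d$. There are finitely many injections. So a generic $X^*$ satisfies Lemma \ref{lem:unique} and has $p_\Omega(X^*)\notin V_\sigma$ whenever $V_\Omega\not\subset V_\sigma$.

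Fix such an $X^*$, and let $X,\sigma$ satisfy \eqref{eq:fit}. Then $V_\Omega\subset V_\sigma$, and equality holds because $\dim V_\Omega=d$. In particular $\Omega'=\sigma(\Omega)$ is finitely completable, so $G_{\Omega'}$ is connected.

Let $\K'$ be the analogue of $\K$ for $\Omega'$, pulled back to $\CC^\Omega$ by $\sigma$. Scaling rows and columns preserves rank. Hence the rescalings defined by any $h\in\K'$ preserve $V_\sigma=V_\Omega$, and Lemma \ref{lem:scaling} gives $\K'\subset\K$. Both graphs are connected on $m+n$ vertices, so both spaces have dimension $m+n-1$. Thus $\K'=\K$.

The space $\K^\perp$ consists of the matrices on $\Omega$ with zero line sums. These are the circulations of $G_\Omega$, with edges oriented from rows to columns, and their minimal non-empty supports are the cycles of $G_\Omega$. The same holds for $\Omega'$. So $\sigma$ matches the cycles of the two graphs. By Lemma \ref{lem:three} and Whitney's theorem, it is induced by an isomorphism $G_\Omega\to G_{\Omega'}$.

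An isomorphism of connected bipartite graphs preserves or exchanges the two sides. So $\sigma$ is the restriction of a permutation of rows and columns, possibly combined with transposition if $m=n$. Undoing it turns $X$ into a matrix $X'\sim X$ with $p_\Omega(X')=p_\Omega(X^*)$. Lemma \ref{lem:unique} gives $X'=X^*$. \qed

\begin{remark}\label{rem:one}
For $r=1$, Step 1 alone proves Lemma \ref{lem:scaling} for every pattern, since $\T(\one,\one)=\K$. Also, a connected pattern determines a rank-one matrix with non-zero entries. So every $3$-connected pattern is recoverable in rank one. The full pattern is recoverable even if $\min\{m,n\}=2$: the minimal non-zero $0/1$ matrices in $\K$ are then the indicators of lines, so $\sigma$ maps lines to lines. The UPCA theorem of \citet{YPT} is thus obtained in all ranks.
\end{remark}

\subsection{Proof of Theorem \ref{thm:families}}

\begin{lemma}\label{lem:redundant}
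If deleting any one column leaves a finitely completable pattern, then $G_\Omega$ is connected and $\Omega$ satisfies the stress condition.
\end{lemma}
\begin{proof}
Lemma \ref{lem:finite}, applied to the smaller patterns, shows that all $\#\omega_j\ge r$, that $G_\Omega$ is connected, and that $\sum_jD(\omega_j)=D([m])$. For generic $(B,C)$, consider the map $\W(B,C)\to D(\omega_j)$ that extracts column $j$. Its domain has dimension at least $\#\Omega-d$. Its kernel is the stress space of the pattern without column $j$, which has dimension $(\#\Omega-\#\omega_j)-(d-r)$. So its rank is at least $\#\omega_j-r$, and it is onto. The columns of the stresses therefore span $D([m])=\col(B)^\perp$.
\end{proof}

(a) By Lemma \ref{lem:redundant}, only the overlap condition remains. Given a partition with at least two parts, connectedness provides a row $i$ in at least two of the $I_\nu$. Lemma \ref{lem:finite} for the pattern without row $i$ gives
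$$\sum_\nu(\#I_\nu-r)\ge2+\sum_\nu\big(\#(I_\nu\setminus\{i\})-r\big)\ge2+(m-1-r)>m-r.$$

(b) We use a dual description of finite completability; see \citet{BDGGZ}. The tangent space at $BC^\top$ is the kernel of $\CC^m\otimes\CC^n\to(\CC^m/\col B)\otimes(\CC^n/\col C)$. So $\Omega$ is finitely completable in rank $s$ if and only if the tensors $f_i\otimes g_j$, $(i,j)\notin\Omega$, are independent for generic $f_i\in\CC^{m-s}$ and $g_j\in\CC^{n-s}$. Suppose this holds for $s=r+1$. Deleting a line and passing to rank $r$ discards some tensors, keeps the dimension of one factor, and raises that of the other by one. Independence persists, so (a) applies.

(c) For $s=r+1$, the missing positions involve at most $m-s$ of the $f_i$ and at most $n-s$ of the $g_j$. Both sets of vectors are independent, hence so are the tensors. Now apply (b).

(d) If all $\#\omega_j\ge r$ and the columns split into $r$ sets that each support an SLMF, then the pattern is finitely completable \citep{Tsa23}. After deleting a column from one of our $r+1$ sets, merge the rest of that set into another one and apply this result. Lemma \ref{lem:redundant} and Theorem \ref{thm:main} finish the proof. \qed

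\subsection{Proof of Theorem \ref{thm:min}}

Let $\Omega$ be recoverable. Theorem \ref{thm:main} gives $\#\Omega\ge(r+1)n$ and $\#\Omega\ge d$. Suppose that $\#\Omega=d$, and choose distinct $(i,j),(i',j),(i,j')\in\Omega$. Scale row $i$ of a generic real matrix to obtain $X^0$ with $X^0_{ij}=X^0_{i'j}$. The differential of $p_\Omega$ on $\M_r$ is still bijective at $X^0$. So $p_\Omega$ maps a neighborhood of $X^0$ onto a ball in $\RR^\Omega$ centered at $p_\Omega(X^0)$.

This ball is invariant under exchanging the coordinates $(i,j)$ and $(i',j)$. Hence every $X^*$ in the neighborhood has a real competitor $X$ in which these two values are exchanged and the other observed values stay in place. If the entries of $X^*$ are distinct, then $X\not\sim X^*$, because $X^*_{ij}$ and $X^*_{ij'}$ no longer share a line. Such $X^*$ are Zariski dense, a contradiction. So $\#\Omega\ge d+1$.

For the upper bound, call a pattern \emph{tight} if it is finitely completable, has $d+1$ elements, and its generic stress, which is then unique up to scale, has rank $m-r$ and no zero column.

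A tight pattern satisfies the stress condition. It also satisfies the overlap condition. Otherwise Lemma \ref{lem:finite} gives $D([m])=\bigoplus_\nu D(I_\nu)$ for a partition with at least two parts. Split the stress by columns as $W=\sum_\nu W^{(\nu)}$. The columns of $W^{(\nu)}C$ lie in $D(I_\nu)$, and $\sum_\nu W^{(\nu)}C=0$. So each $W^{(\nu)}$ is a non-zero stress, contradicting uniqueness. Thus tight patterns are recoverable.

For $k=1$, the next construction is the double $1$-extension of \citet{JJT}.

\begin{lemma}\label{lem:extend}
If there is a tight $m\times n$ pattern and $1\le k\le r$, then there is a tight $(m+1)\times(n+k)$ pattern.
\end{lemma}
\begin{proof}
Let $\Omega$ be tight and $(B,C)$ generic. Choose $(i,j)$ and scale the stress so that $W_{ij}=1$. Let $i'$ be a new row and $K$ a set of $k$ new columns. Choose $A\subset[m]$ with $i\in A$ and $\#A=r$, and $E\subset[n]\setminus\{j\}$ with $\#E=r-k$. Put
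$$\Omega^+=\big(\Omega\setminus\{(i,j)\}\big)\ \cup\ (A\times K)\ \cup\ \big(\{i'\}\times(K\cup E\cup\{j\})\big).$$
The cardinality grows by $r(k+1)$, as does $d$. Extend $B$ by $b_{i'}=b_i$. Extend $C$ so that $\sum_{\ell\in K}c_\ell=c_j$ and $(c_\ell)_{\ell\in K\cup E}$ is a basis of $\CC^r$. This is possible because $(c_\ell)_{\ell\in E\cup\{j\}}$ is independent.

Suppose $PC^\top+BQ^\top$ vanishes on $\Omega^+$. The entries $(i,\ell)$ and $(i',\ell)$ give $(p_{i'}-p_i)^\top c_\ell=0$ for $\ell\in K$. Summing gives $(p_{i'}-p_i)^\top c_j=0$. So the entry $(i,j)$ equals the entry $(i',j)$ and vanishes too. Since $\Omega$ is finitely completable, after subtracting a pair of the form \eqref{eq:trivial} we may assume that $P,Q$ vanish on all old lines. The entries in $A\times K$ then give $q_\ell=0$ for $\ell\in K$, and those in $\{i'\}\times(K\cup E)$ give $p_{i'}=0$.

Thus $(P,Q)\mapsto p_{\Omega^+}(PC^\top+BQ^\top)$ has its largest possible rank, $\#\Omega^+-1$, at our special pair. So $\Omega^+$ is finitely completable. On a Zariski neighborhood of the special pair, the stress space is one-dimensional with a generator given by Cramer's rule. At the special pair it is spanned by
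$$W^+=W+(e_{i'}-e_i)\Big(e_j-\sum_{\ell\in K}e_\ell\Big)^{\!\top},$$
where $W$ is padded with zeros. Indeed, $W^+$ is supported on $\Omega^+$, and $B^\top W^+=0$ and $W^+C=0$. It has no zero column, and its column space $\col(W)\oplus\CC(e_{i'}-e_i)$ has dimension $m+1-r$, the largest possible. Both properties persist for generic pairs.
\end{proof}

The full $(r+1)\times(r+1)$ pattern is tight, since its stress is a rank-one matrix without zero entries. Apply Lemma \ref{lem:extend} to it $m-r-1$ times, with any choices of $k$. This gives tight $m\times n$ patterns for all $m\le n\le n_0$, where $n_0=r(m-r)+1$. In this range $d+1=rn+n_0$ is the claimed minimum.

For $n>n_0$, start with a tight $m\times n_0$ pattern, which has $(r+1)n_0$ elements. Append columns with $r+1$ positions each, one at a time. Old stresses remain stresses, so the stress condition is preserved. For a partition that separates two old columns, \eqref{eq:overlap} is inherited. The only other partition separates the new column from the rest, and its sum is $m-r+1$. We obtain a recoverable pattern with $(r+1)n$ elements. \qed

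\subsection{Proof of Theorem \ref{thm:random}}

Put $s=r+1$. By Theorem \ref{thm:main} and transposition, a recoverable pattern has at least $s$ positions in every line. By Theorem \ref{thm:families}(b), it suffices to show that, with high probability, the pattern is finitely completable in rank $s$ as soon as this degree condition holds. We follow the closure method of \citet{LNPR}; compare \citet{HT24}.

Give each position an independent Poisson clock of rate one, and reveal it at its first ring. Let $\Omega(t)$ be the pattern at time $t$, and let $\tau$ be the first time at which all degrees are at least $s$. Put
$$L=\log n,\qquad L'=nL/m\ge L,\qquad t_-=0.9L/m,\qquad t_+=2L/m.$$
If $Mt\ge1$, the probability that fewer than $s$ of $M$ given positions are revealed by time $t$ is at most
\begin{equation}\label{eq:tail}
s(Mt)^se^{-t(M-s)}.
\end{equation}
So a given line has degree below $s$ at time $t_+$ with probability at most $n^{-2+o(1)}$. At time $t_-$ the columns are empty independently with probability $n^{-0.9}$. Hence $t_-<\tau\le t_+$ with high probability.

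Fix generic $B,C$ with $s$ columns. Each position defines a linear functional on the tangent space at $BC^\top$, which has dimension at most $2sn$. The \emph{closure} of a pattern is the set of positions whose functionals lie in the span of those of the pattern. We must show that the closure of $\Omega(\tau)$ is everything.

We use the following extension rule. Suppose a closure contains a block $I\times J$ with $\#I,\#J\ge s$, and also $s$ positions of $\{i\}\times J$. Then it contains $\{i\}\times J$. Indeed, by \eqref{eq:trivial}, a tangent vector that vanishes on $I\times J$ can be written with $q_j=0$ for $j\in J$. Its entries on $\{i\}\times J$ are then $p_i^\top c_j$, and $s$ zeros among them force $p_i=0$. The same rule holds for columns.

\paragraph{A large block.} Let $\varepsilon=1/(30s^2)$. Successive rings occur at independent uniform positions. While the closure misses more than $\varepsilon mn$ positions, each ring raises the dimension of the span with probability more than $\varepsilon$. Taking expectations, the probability that the closure still misses that many after $M$ rings is at most $2sn/(\varepsilon M)$. With high probability there are at least $nL/2$ rings by time $t_-$. So, with high probability, the closure $\Gamma$ of $\Omega(t_-)$ misses at most $\varepsilon mn$ positions.

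Choose uniformly a set $I_0$ of $s$ rows and a set $J_0$ of $s$ columns. Call a row $i$ good if $\{i\}\times J_0\subset\Gamma$, and a column $j$ good if $I_0\times\{j\}\subset\Gamma$. We have $I_0\times J_0\not\subset\Gamma$ with probability at most $s^2\varepsilon$. By Markov's inequality, fewer than $0.9m$ rows are good with probability at most $10s\varepsilon$, and likewise for columns. Since $s^2\varepsilon+20s\varepsilon<1$, some choice avoids all three events. Adding the good lines to $I_0\times J_0$ by the extension rule gives a block in $\Gamma$ with at least $0.9m$ rows and $0.9n$ columns.

\paragraph{The remaining lines.} Enlarge this block to a maximal block $I\times J$ in the closure of $\Omega(\tau)$. Suppose some lines remain outside it. Let $Y$ be a component of the subgraph of $G_{\Omega(\tau)}$ that they induce. By maximality and the extension rule, each vertex of $Y$ has fewer than $s$ neighbors outside $Y$. All degrees are at least $s$, so $Y$ contains an edge. Thus $Y$ has $k$ rows and $\ell$ columns, with $1\le k\le0.1m$ and $1\le\ell\le0.1n$, and:
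\begin{enumerate}
\item[(i)] $Y$ induces a connected graph at time $t_+$;
\item[(ii)] each vertex of $Y$ has fewer than $s$ neighbors outside $Y$ at time $t_-$.
\end{enumerate}

Fix a set $Y$ of this size. Counting the spanning trees of $K_{k,\ell}$ bounds the probability of (i) by $k^{\ell-1}\ell^{k-1}t_+^{k+\ell-1}$. For large $m$, \eqref{eq:tail} bounds the probability in (ii) by $e^{-0.8L'}$ for a row and by $e^{-0.8L}$ for a column. All these events depend on disjoint sets of clocks. So the expected number of such sets is at most
$$\frac1{t_+}\,\frac{(2L\ell)^k}{k!}\,\frac{(2L'k)^\ell}{\ell!}\,e^{-0.8(kL'+\ell L)}
\le m\,100^{k+\ell}e^{-0.78(kL'+\ell L)}\le n^{1-0.7(k+\ell)}$$
for large $m$, where we used $x^k/k!\le100^ke^{x/100}$. The sum over $k,\ell\ge1$ is $O(n^{-0.4})$. With high probability no such $Y$ exists, and then $I\times J=[m]\times[n]$. \qed

\begin{thebibliography}{99}

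\bibitem[Brakensiek et~al.(2024)]{BDGGZ}
J.~Brakensiek, M.~Dhar, J.~Gao, S.~Gopi, and Z.~Zhang. Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes. arXiv preprint, 2024.

\bibitem[Connelly(2005)]{Con05}
R.~Connelly. Generic global rigidity. \emph{Discrete \& Computational Geometry}, 33:549--563, 2005.

\bibitem[Garamv\"olgyi et~al.(2025)]{GJJV}
D.~Garamv\"olgyi, B.~Jackson, T.~Jord\'an, and S.~Vill\'anyi. Sufficient conditions for bipartite rigidity, symmetric completability and hyperconnectivity of graphs. arXiv:2511.00298, 2025.

\bibitem[Gortler et~al.(2010)]{GHT}
S.~J. Gortler, A.~D. Healy, and D.~P. Thurston. Characterizing generic global rigidity. \emph{American Journal of Mathematics}, 132:897--939, 2010.

\bibitem[Gortler et~al.(2019)]{GTT}
S.~J. Gortler, L.~Theran, and D.~P. Thurston. Generic unlabeled global rigidity. \emph{Forum of Mathematics, Sigma}, 7, 2019. arXiv:1806.08688.

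\bibitem[Hamaguchi and Tanigawa(2024)]{HT24}
H.~Hamaguchi and S.~Tanigawa. Sample complexity of low-rank tensor recovery from uniformly random entries. arXiv:2408.03504, 2024.

\bibitem[Jackson et~al.(2014)]{JJT}
B.~Jackson, T.~Jord\'an, and S.~Tanigawa. Combinatorial conditions for the unique completability of low-rank matrices. \emph{SIAM Journal on Discrete Mathematics}, 28:1797--1819, 2014.

\bibitem[Kir\'aly et~al.(2015)]{KTT}
F.~J. Kir\'aly, L.~Theran, and R.~Tomioka. The algebraic combinatorial approach for low-rank matrix completion. \emph{Journal of Machine Learning Research}, 16:1391--1436, 2015.

\bibitem[Lew et~al.(2023)]{LNPR}
A.~Lew, E.~Nevo, Y.~Peled, and O.~E. Raz. Sharp threshold for rigidity of random graphs. \emph{Bulletin of the London Mathematical Society}, 55:490--501, 2023.

\bibitem[Pimentel-Alarc\'on et~al.(2016)]{PBN}
D.~L. Pimentel-Alarc\'on, N.~Boston, and R.~D. Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. \emph{IEEE Journal of Selected Topics in Signal Processing}, 10:623--636, 2016.

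\bibitem[Singer and Cucuringu(2010)]{SC10}
A.~Singer and M.~Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. \emph{SIAM Journal on Matrix Analysis and Applications}, 31:1621--1641, 2010.

\bibitem[Sturmfels and Zelevinsky(1993)]{SZ}
B.~Sturmfels and A.~Zelevinsky. Maximal minors and their leading terms. \emph{Advances in Mathematics}, 98:65--112, 1993.

\bibitem[Tsakiris(2023)]{Tsa23}
M.~C. Tsakiris. Low-rank matrix completion theory via Pl\"ucker coordinates. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 2023.

\bibitem[Tsakiris(2024)]{Tsa24}
M.~C. Tsakiris. Matrix recovery from permutations. \emph{Applied and Computational Harmonic Analysis}, 2024. Preprint version: Ladder matrix recovery from permutations, arXiv:2207.10864.

\bibitem[Whiteley(1989)]{Whi89}
W.~Whiteley. A matroid on hypergraphs, with applications in scene analysis and geometry. \emph{Discrete \& Computational Geometry}, 4:75--95, 1989.

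\bibitem[Whitney(1933)]{Whi33}
H.~Whitney. 2-isomorphic graphs. \emph{American Journal of Mathematics}, 55:245--254, 1933.

\bibitem[Yao et~al.(2024)]{YPT}
Y.~Yao, L.~Peng, and M.~C. Tsakiris. Unlabeled principal component analysis and matrix completion. \emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2101.09446.

\end{thebibliography}
\end{document}
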